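\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\td}{\tilde d}
\newcommand{\hd}{\hat d}
\newcommand{\algrule}{\par\smallskip\hrule\smallskip\noindent}

\begin{document}

\title{Computational Limits of Network Tomography and\\ Information Fusion with Additive Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance-based network tomography infers a routing tree from estimates of one or more additive
metrics. Suppose that every link has length at least $\Delta$ in some metric (its other lengths may
be zero), and that every estimated distance has a worst-case error of at most $r\Delta$, with
$\Delta$ and $r$ known. In this paper we determine how large $r$ can be if a polynomial-time
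algorithm must return the topology whenever the estimates determine it uniquely. With two or more
metrics the threshold is $1/4$, for both binary and general trees, assuming
$\mathrm{P}\ne\mathrm{NP}$. With one metric it is $1/3$ for general trees and $2/3$ for binary
trees, assuming $\mathrm{NP}\ne\mathrm{RP}$. From these last two values on, it is hard even to get
fewer than $N/20$ links wrong, where $N$ is the number of terminal nodes. We also show that
replacing $k$ metrics by $m$ fixed linear combinations limits the $l_\infty$-radius on general trees
to $m/(4k)$, whereas a simple nonlinear rule has radius $1/4$ for every $k$.
\end{abstract}

\noindent\textbf{Index terms:} Network tomography, routing topology inference, additive metrics,
information fusion, $l_\infty$-radius, NP-hardness.

\section{Introduction}

Network tomography recovers the interior of a communication network from measurements made at its
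end hosts (e.g., \cite{DHLT}). A basic task is to find the routing tree from a source to a set of
destinations. Ni and Tatikonda \cite{NT} treat this task through \emph{additive metrics}. Loss,
delay and traceroute measurements each give estimated distances between the end hosts (see also
\cite{NXTY}). Several such estimates are fused by a convex combination, and the rooted
neighbor-joining (RNJ) algorithm builds a tree from the result.

The usual measure of \emph{robustness} is the $l_\infty$-radius of Atteson \cite{Atteson}: the
error, relative to the shortest link, below which an algorithm is always correct. For binary trees
the best possible radius is $1/2$, and several algorithms attain it (e.g.,
\cite{Atteson,GM,GPT}). The RNJ algorithm has radius $1/2$ for binary trees and, given the shortest
link length, radius $1/4$ for general trees \cite{NT}.

An upper bound on the radius says only that \emph{some} inputs are ambiguous. Other inputs with the
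same amount of noise still determine the tree, and exhaustive search would find it. Two questions
therefore remain about how far the framework of \cite{NT} can be improved:
\begin{itemize}
\item \textbf{computational complexity}: up to what noise level can an efficient algorithm find the
tree whenever the data determine it?
\item \textbf{information fusion}: how does the answer change when several metrics are measured,
and how much is lost by combining them linearly?
\end{itemize}

In this paper we answer both questions for worst-case errors of known size $r\Delta$, where every
link is known to have length at least $\Delta$ in one of $k$ metrics. The thresholds are as follows.
In the last two rows, the earlier guarantee is that of RNJ applied to the average of the metrics.
\begin{center}
\begin{tabular}{lcc}
\hline
 & guarantee from \cite{Atteson,NT} & threshold $r^*$\\ \hline
one metric, binary trees & $r<1/2$ & $2/3$\\
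one metric, general trees & $r<1/4$ & $1/3$\\
$k\ge2$ metrics, binary trees & $r<1/(2k)$ & $1/4$\\
$k\ge2$ metrics, general trees & $r<1/(4k)$ & $1/4$\\ \hline
\end{tabular}
\end{center}
Our main contribution is the following lower bounds. We also give polynomial-time algorithms for
$r<r^*$, to show that the thresholds are exact.
\begin{itemize}
\item With two or more metrics and any $r>1/4$, finding a uniquely determined tree is NP-hard. This
holds even when the tree is known to be one of two candidates that differ at a single link. Here a
link may have length zero in some of the metrics.
\item With one metric and any $r\ge r^*$, deciding whether some tree fits the data is NP-complete.
When exactly one tree fits, no polynomial-time algorithm can always get fewer than $N/20$ links
wrong, unless $\mathrm{NP}=\mathrm{RP}$.
\item An algorithm that sees only $m$ fixed linear combinations of the $k$ metrics has radius at
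most $m/(4k)$ on general trees and $m/(2k)$ on binary trees, whatever its running time.
\end{itemize}

The closest earlier hardness results concern tree fitting. Farach, Kannan and Warnow \cite{FKW}
showed that it is NP-complete to decide whether an additive metric lies between two given matrices.
Agarwala et al.\ \cite{ABFPT} showed that the $l_\infty$-nearest additive metric is NP-hard to
approximate within a factor below $9/8$. Neither problem prescribes a minimum link length, so these
results do not locate the noise level at which hardness begins. For trees with unit links and no
hidden nodes, Bar-Noy et al.\ \cite{BKPRR} recently completed a dichotomy in the width of the
allowed distance ranges. Our first question is analogous to decoding a code beyond half its minimum
distance (e.g., \cite{DMS}).

The rest of the paper is arranged as follows. Section \ref{sec:model} defines the problem and
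states the main theorem. Section \ref{sec:metrics} compares additive metrics on different trees, and
Section \ref{sec:alg} gives the algorithms. Section \ref{sec:hard} constructs the hard instances.
Section \ref{sec:linear} treats linear fusion, and Section \ref{sec:conc} concludes.

\section{Network Model and Inference Problem}\label{sec:model}

Let $s$ be the source, $D$ the set of destinations, and $U=\{s\}\cup D$ the set of $N\ge3$
\emph{terminals}. A \emph{topology} is a tree with leaf set $U$ whose internal nodes have degree at
least three. It is \emph{binary} if all these degrees equal three. We work either in the class of
binary topologies or in the class of all (\emph{general}) topologies.

We identify a link with the bipartition of $U$ that it induces. Two topologies \emph{differ in $h$
links} if the symmetric difference of their link sets has size $h$. The \emph{branches} at a node
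are the parts of the tree reached through its incident links. The \emph{span} of a set of terminals
is the smallest subtree containing it.

An \emph{additive metric} $d$ on a topology gives each link $e$ a length $d(e)\ge0$, and $d(i,j)$ is
the length of the path from $i$ to $j$. Unlike \cite{NT}, we allow length zero, since a link may be
invisible to one kind of measurement. For example, a lossless link has length zero in the loss
metric. We write $\|d-d'\|=\max_{i\ne j\in U}|d(i,j)-d'(i,j)|$.

The input consists of rational estimates $\hd_1,\dots,\hd_k$ of $k$ additive metrics on the same
tree. We scale the metrics so that they have a common error bound $r\Delta$, and we choose units so
that $\Delta=1$.

\begin{definition}
A topology $T$ of the given class is \textbf{feasible} at noise level $r$ if there are additive
metrics $d_1,\dots,d_k$ on $T$ such that
\[
\max_\mu d_\mu(e)\ge1\ \text{ for every link $e$},\qquad
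\|d_\mu-\hd_\mu\|\le r\ \text{ for every $\mu$}.
\]
\end{definition}

For $k=1$ every link has length at least $\Delta$, as in the analysis of the RNJ algorithm for
general trees in \cite{NT}.

\begin{definition}
An algorithm \textbf{tolerates} level $r$ if it returns $T$ whenever $T$ is feasible at level $r$.
Its \textbf{$l_\infty$-radius} is the supremum of the levels it tolerates. It is a \textbf{decoder}
at level $r$ if it returns $T$ whenever $T$ is the only feasible topology at level $r$.
\end{definition}

A decoder exists at every level, by exhaustive search. Our main theorem says when an efficient one
exists.

\begin{theorem}\label{thm:main}
Fix the class of topologies, an integer $k\ge1$ and a rational $r>0$. Let $r^*=1/4$ if $k\ge2$. If
$k=1$, let $r^*=1/3$ for general trees and $r^*=2/3$ for binary trees.
\begin{itemize}
\item[(a)] If $r<r^*$, there is a polynomial-time decoder at level $r$.
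\item[(b)] If $k=1$ and $r\ge r^*$, it is NP-complete to decide whether a feasible topology exists.
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns, on every input with exactly
one feasible topology $T$, a topology that differs from $T$ in fewer than $N/20$ links.
\item[(c)] If $k\ge2$ and $r>1/4$, there is no polynomial-time decoder at level $r$ unless
$\mathrm{P}=\mathrm{NP}$.
\end{itemize}
\end{theorem}

Part (a) is proved in Section \ref{sec:alg}, and parts (b) and (c) in Section \ref{sec:hard}.

\section{Additive Metrics on Different Trees}\label{sec:metrics}

We begin with a standard parity argument, which for four terminals gives the four-point condition
(e.g., \cite{SS}). For a matching $M$ on terminals, let $d(M)=\sum_{ij\in M}d(i,j)$. We say that $M$
\emph{uses} a link if the path of one of its pairs does.

\begin{lemma}\label{lem:parity}
Let $M$ and $M'$ be perfect matchings of the same set of terminals, and let $d$ be an additive
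metric on $T$. If the paths of $M$ in $T$ are link-disjoint, then $d(M')-d(M)$ is at least twice the
total length of the links used by $M'$ and not by $M$.
\end{lemma}

\begin{proof}
The number of paths of either matching through a link has the same parity as the number of matched
terminals on one side of it. So a link used once by $M$ is used at least once by $M'$, and a link
not used by $M$ is used an even number of times by $M'$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $d,d'$ be additive metrics on $T,T'$, and let $P,R$ be disjoint sets of at least two terminals
each. Suppose that some links of $T$, of total length $w$, separate $P$ from $R$, and that no link
of $T'$ does. Then $w\le2\|d-d'\|$. If $T'$ is binary and all its lengths are at least $1$, then
$w+1\le2\|d-d'\|$.
\end{lemma}

\begin{proof}
The spans of $P$ and $R$ in $T'$ share a node, so there are $p,p'\in P$ and $q,q'\in R$ whose paths
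$pp'$ and $qq'$ meet. After exchanging $q$ and $q'$ if necessary, the paths of $M'=\{pq,p'q'\}$ are
link-disjoint in $T'$. Let $M=\{pp',qq'\}$. Lemma \ref{lem:parity} gives $d(M')-d(M)\ge2w$ and
$d'(M)-d'(M')\ge0$. If $T'$ is binary, some link of $T'$ separates $\{p,q\}$ from $\{p',q'\}$, so
under the last hypothesis the second difference is at least $2$. The sum of the two differences is
at most $4\|d-d'\|$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $k=1$ and $r<r^*$. If $T$ and $T'$ are feasible, then at most one link of $T$ is not a link of
$T'$.
\end{lemma}

\begin{proof}
Let $\beta=1$ in the binary class and $\beta=0$ in the general class, so that $r^*=(1+\beta)/3$. Let
$d,d'$ witness feasibility. Then $\|d-d'\|\le2r$. Suppose that two links $e,f$ of $T$ are missing
from $T'$. Let $P$ be the side of $e$ away from $f$, and $R$ the side of $f$ away from $e$. Both
contain at least two terminals. If no link of $T'$ separates $P$ from $R$, then Lemma \ref{lem:sep}
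gives $2+\beta\le4r$, contrary to $r<r^*$.

So the spans of $P$ and $R$ in $T'$ are disjoint. Consider the path joining them, and let $v$ be its
end in the span of $P$. The first link of this path is not $e$, so there is a terminal
$u\notin P\cup R$ on the same side of that link as $v$. The set $P$ meets at least two branches at
$v$. Choose $p,p'\in P$ in different branches, with $p$ in the branch of $u$ if that branch meets
$P$. Then the branch of $p'$ contains neither $p$ nor $u$. Choose $u'$ and $q,q'\in R$ in the same
way at the other end of the path. These six terminals are distinct. Put
\[
M=\{pp',\,uu',\,qq'\},\qquad M'=\{pu,\,p'q',\,qu'\}.
\]
In $T$, the paths of $M$ lie in the three different components left by removing $e$ and $f$, and
$M'$ uses both links. Hence $d(M')-d(M)\ge4$.

In $T'$, the paths of $M'$ are link-disjoint. If $T'$ is binary, then $p$ and $u$ share a branch at
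$v$, and the first link of that branch is used by $M$ and not by $M'$. The same holds for $q$ and
$u'$. Hence $d'(M)-d'(M')\ge4\beta$. Adding the two inequalities gives
$4+4\beta\le6\|d-d'\|\le12r$, again contrary to $r<r^*$.
\end{proof}

\section{Inference Algorithms Below the Thresholds}\label{sec:alg}

\subsection{Several Metrics}

For $i,j\in D$, let
\[
\hat\rho_\mu(i,j)=\tfrac12\big[\hd_\mu(s,i)+\hd_\mu(s,j)-\hd_\mu(i,j)\big].
\]
This is the score used in \cite{GM,NT}. It estimates the distance from $s$ to the nearest common
ancestor of $i$ and $j$. We apply the threshold test of \cite{NT} in each metric and fuse the
outcomes of the tests. The idea of choosing the metric separately for each quartet appears, in a
stochastic setting, in \cite{GMY}.

\algrule\emph{Algorithm 1: Fusion of $k$ Metrics}\algrule
\textbf{Input:} $\hd_1,\dots,\hd_k$.
\begin{itemize}
\item[1.] For distinct $i,j\in D$, let $C(i,j)$ consist of $i$ and all $u\in D\setminus\{i\}$ such
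that
\[
\hat\rho_\mu(i,j)-\hat\rho_\mu(i,u)\le\tfrac12\quad\text{for every }\mu.
\]
\item[2.] Build the tree whose internal nodes have the sets $C(i,j)$ as their sets of descendant
destinations.
\end{itemize}
\textbf{Output:} This tree, rooted at $s$.\algrule

\begin{proposition}\label{prop:fuse}
For every $k$, Algorithm 1 tolerates every level $r<1/4$, in time polynomial in the input size.
\end{proposition}

\begin{proof}
Let $T$ be feasible, and let $v$ be the nearest common ancestor of $i$ and $j$. The difference in
Step 1 involves four distances with coefficients $\pm\frac12$, so its error is at most
$2r<\frac12$. If $u$ descends from $v$, the exact difference is at most $0$ in every metric.
Otherwise it is at least the length of the link above $v$, which is at least $1$ in some metric. So
$C(i,j)$ is the set of destinations below $v$. Every internal node arises in this way.
\end{proof}

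\subsection{One Metric}

With one metric, the feasibility of a given topology is a linear program in its link lengths. We
insert the terminals one at a time and keep all feasible topologies.

\algrule\emph{Algorithm 2: Decoding One Metric}\algrule
\textbf{Input:} $\hd$ and $r$, with the terminals in any order.
\begin{itemize}
\item[1.] Let $F_3$ contain the star on the first three terminals if it is feasible, and be empty
otherwise.
\item[2.] For $n=4,\dots,N$, attach terminal $n$ to each tree of $F_{n-1}$ in every possible way: by
subdividing a link or, in the general class, at an internal node. Let $F_n$ be the set of resulting
trees that are feasible for the first $n$ terminals.
\end{itemize}
\textbf{Output:} $F_N$.\algrule

\begin{proposition}\label{prop:one}
Algorithm 2 returns all feasible topologies. If $r<r^*$, it runs in polynomial time.
\end{proposition}

\begin{proof}
Deleting a terminal, and suppressing a node of degree two if one appears, preserves feasibility. By
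induction, $F_n$ is the set of all feasible topologies on the first $n$ terminals. It remains to
bound $|F_n|$. Fix $T\in F_n$. By Lemma \ref{lem:two}, applied in both directions, every other
member is obtained from $T$ by removing at most one link and adding at most one. In the binary class
this leaves $O(n)$ possibilities.

In the general class, suppose that a link of one feasible tree separates $\{p,p'\}$ from $\{q,q'\}$,
and a link of another separates $\{p,q\}$ from $\{p',q'\}$. Lemma \ref{lem:parity}, applied in both
trees, gives $4\le8r$, which is false. So the links of all the feasible trees are pairwise
compatible. Pairwise compatible bipartitions are links of a single tree \cite{Buneman,SS}, so there
are at most $2n-3$ of them. Hence $|F_n|=O(n^2)$.
\end{proof}

Propositions \ref{prop:fuse} and \ref{prop:one} prove Theorem \ref{thm:main}(a).

\section{Hard Instances}\label{sec:hard}

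All the hardness results come from one construction, which encodes clauses in an estimated distance
matrix. Each estimate confines a distance to an interval of length $2r$. We use one end of that
interval as a constraint and leave the other end slack. For this reason the construction works at
every noise level above the threshold. Throughout this section, $r>1/4$ and $0<\gamma\le1/8$ are
rational.

\subsection{Construction of the Distances}

\paragraph{The skeleton.}
We build a topology $S$ from blocks of two kinds, using at least one of each.
\begin{itemize}
\item A \emph{variable block} has five destinations $a,b^0,b^1,c^0,c^1$. Its top node has three
children: $a$, the parent of $b^0$ and $b^1$, and the parent of $c^0$ and $c^1$.
\item A \emph{clause block} has four destinations $p_1,\dots,p_4$. Its top node has two children:
the parent of $p_1$ and $p_3$, and the parent of $p_2$ and $p_4$.
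\end{itemize}
The child $o$ of $s$ has two children. In one of these two branches, the variable blocks are joined
by an arbitrary binary tree. In the other, the clause blocks are joined in the same way. Let $d_S$
be the metric in which every link of $S$ has length $L=4r+9$. The \emph{offset} of a metric $d$ is
$\td=d-d_S$.

Only the top nodes of the variable blocks have degree greater than three. So a topology that
contains all links of $S$ has at most one further link in each variable block, and none elsewhere.
We call it the $ab$-link, $ac$-link or $bc$-link, according to the two children that it groups.

For an additive metric $d$ on such a topology, define the \emph{signed length} $w_j(d)$ of variable
block $j$. It is the length of the $ab$-link if that link is present, minus the length of the
$ac$-link if that link is present, and $0$ otherwise. For $\sigma\in\{0,1\}$,
\begin{equation}\label{eq:w}
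2w_j(d)=\td(a,c^\sigma)-\td(a,b^\sigma)+\td(s,b^\sigma)-\td(s,c^\sigma).
\end{equation}
Indeed, this identity holds with $d$ in place of $\td$, and the same combination of distances
vanishes for $d_S$.

\paragraph{Reference metrics.}
Each variable block is given a \emph{type} from Table \ref{tab:types}. A type has an
\emph{amplitude} $t$ and two \emph{states}. Each clause block has amplitude $\gamma$ and is either
\emph{idle} or carries a \emph{clause}. A clause is a disjunction of four literals, not necessarily
distinct, each of the form ``block $j$ is not in state $\sigma$''.

Let $\xi$ assign a state to every variable block. We obtain the \emph{reference metric} $d^\xi$ from
$d_S$ by shifting the depths of some nodes, where depth means distance from $o$.
\begin{itemize}
\item In a variable block in state $\sigma$, shift $a$ by $y_a$. Shift $b^0,b^1$ and their parent by
$y_b=\sigma t$, and shift $c^0,c^1$ and their parent by $y_c=(1-\sigma)t$. Relative to the original
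depth of the top node, let the paths to $a$ and to the $b$'s separate at $h_{ab}$, those to $a$ and
to the $c$'s at $h_{ac}$, and those to the $b$'s and to the $c$'s at $h_{bc}=\min(h_{ab},h_{ac})$.
The block then has signed length $w^\sigma=h_{ab}-h_{ac}$, and has no further link if $w^\sigma=0$.
\item In a block that carries a clause, let $\tau_i=\gamma$ if the $i$-th literal is true under
$\xi$, and $\tau_i=0$ otherwise. Shift $p_1,p_2,p_3,p_4$ by $\tau_1,\tau_2,-\tau_3,-\tau_4$, and
shift the top node by $-(\tau_3+\tau_4)/2$.
\end{itemize}
No other node moves. All shifts lie in $[-1,1]$, so every link of $S$ keeps a length of at least
$L-2>1$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc|ccc|ccc|c}
\hline
type & $t$ & $\sigma$ & $y_a$ & $h_{ab}$ & $h_{ac}$ & $\td(a,b)$ & $\td(a,c)$ & $\td(b,c)$ & $w^\sigma$\\
\hline
Binary & $2/3$ & 0 & $0$ & $0$ & $1$ & $0$ & $-4/3$ & $2/3$ & $-1$\\
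 & & 1 & $0$ & $1$ & $0$ & $-4/3$ & $0$ & $2/3$ & $1$\\ \hline
General & $1/3$ & 0 & $0$ & $0$ & $0$ & $0$ & $1/3$ & $1/3$ & $0$\\
 & & 1 & $1/3$ & $2/3$ & $-1/3$ & $-2/3$ & $1$ & $1$ & $1$\\ \hline
Switch & $1/2$ & 0 & $0$ & $0$ & $0$ & $0$ & $1/2$ & $1/2$ & $0$\\
 & & 1 & $1/2$ & $3/4$ & $-1/4$ & $-1/2$ & $1$ & $1$ & $1$\\ \hline
Soft & $\gamma$ & 0 & $0$ & $1-3\gamma$ & $0$ & $6\gamma-2$ & $\gamma$ & $\gamma$ & $1-3\gamma$\\
 & & 1 & $\gamma$ & $1-\gamma$ & $-\gamma$ & $4\gamma-2$ & $3\gamma$ & $3\gamma$ & $1$\\ \hline
Null & $0$ & 0, 1 & $0$ & $0$ & $0$ & $0$ & $0$ & $0$ & $0$\\ \hline
\end{tabular}
\caption{Types of variable blocks: shifts, resulting offsets, and signed lengths. Here $b$ is either
of $b^0,b^1$, and $c$ is either of $c^0,c^1$.}
\label{tab:types}
\end{table}

If two terminals are shifted by $y$ and $y'$, and the node at which their paths from $o$ separate is
shifted by $h$, then their offset is $y+y'-2h$. This gives the offsets in Table \ref{tab:types}. It
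also gives $\td^\xi(b^0,b^1)=\td^\xi(c^0,c^1)=0$ and, in a block that carries a clause,
\begin{equation}\label{eq:clause}
\td^\xi(p_1,p_2)=\tau_1+\tau_2+\tau_3+\tau_4,\qquad \td^\xi(p_3,p_4)=0.
\end{equation}
The table shows the following monotonicity for every type.
\begin{itemize}
\item[(M)] From state 0 to state 1, the offsets of $(a,c)$, $(b,c)$, $(s,a)$ and $(s,b)$ do not
decrease, and those of $(a,b)$ and $(s,c)$ do not increase.
\end{itemize}

\paragraph{The estimates.}
We attach two terminals of block $j$ to the literal ``block $j$ is not in state $\sigma$''. If
$\sigma=1$, its \emph{high} terminal is $b^1$ and its \emph{low} terminal is $c^1$. If $\sigma=0$,
they are $c^0$ and $b^0$ respectively. In a reference metric, the high and low terminals are shifted
by $t$ and $0$ when the literal is false, and by $0$ and $t$ when it is true.

The following pairs are \emph{floored}:
\begin{itemize}
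\item in every variable block, $(a,b^1)$, $(s,c^1)$, $(a,c^0)$, $(s,b^0)$, $(b^0,c^0)$ and $(s,a)$;
\item for every clause and $i\in\{3,4\}$, the pair formed by $p_i$ and the low terminal of the
$i$-th literal.
\end{itemize}
The pair $(p_1,p_2)$ of each clause is \emph{special}. All other pairs are \emph{capped}. With $\xi$
ranging over all assignments of states, define
\[
\hd(i,j)=
\begin{cases}
\min_\xi d^\xi(i,j)+r & \text{for floored pairs},\\
\max_\xi d^\xi(i,j)-r & \text{for capped pairs},\\
d_S(i,j)+\gamma+r & \text{for special pairs}.
\end{cases}
\]
Each $d^\xi(i,j)$ depends on at most four states, so $\hd$ can be computed in polynomial time. All
reference offsets lie in $[-4,4]$. Hence $\|\hd-d_S\|\le r+4$, and in particular $\hd$ is positive.

\begin{proposition}\label{prop:enc}
Suppose that
\begin{itemize}
\item[(C1)] every variable block that occurs in a clause has amplitude at least $\gamma$;
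\item[(C2)] the amplitudes of any two distinct blocks sum to at most $2r$;
\item[(C3)] in every variable block, each of the three offsets in Table \ref{tab:types} changes by
at most $2r$ between the two states.
\end{itemize}
If $\xi$ satisfies all clauses, then $\|d^\xi-\hd\|\le r$. Conversely, let $d$ be an additive metric
on any topology $T$, with $\|d-\hd\|\le r$. Then:
\begin{itemize}
\item[(i)] $T$ contains all links of $S$.
\item[(ii)] Every variable block $j$ has $w_j^0\le w_j(d)\le w_j^1$, and every $bc$-link has length
$0$.
\item[(iii)] Every clause has a true literal, where block $j$ is said to be \textbf{in state
$\sigma$ under $d$} if $w_j(d)=w_j^\sigma$. (A block may be in neither state.)
\end{itemize}
\end{proposition}

\begin{proof}
For each pair that is not special, the values $d^\xi(i,j)$ lie in an interval of length $2r$. For a
pair not contained in one block, the offset is the sum of the two shifts, so this follows from (C2).
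Within a variable block it follows from (C3). Within a clause block, each such offset is a signed
sum of at most two of the $\tau_i$, and $2\gamma\le2r$. So every $d^\xi$ is within $r$ of $\hd$ on
these pairs. If $\xi$ satisfies all clauses, then by \eqref{eq:clause} the offset of each special
pair lies in $[\gamma,4\gamma]\subseteq[\gamma,\gamma+2r]$. This proves the first statement.

Now let $\|d-\hd\|\le r$. On a floored pair, $d$ is at least the smallest reference value. On a
capped pair, $d$ is at most the largest reference value. On a special pair, $\td\ge\gamma$.

(i) We have $\|d-d_S\|\le2r+4$. If $T$ lacked a link of $S$, Lemma \ref{lem:sep} would give
$L\le4r+8$, which is false.

(ii) Take $\sigma=1$ in \eqref{eq:w}. The pairs $(a,c^1)$ and $(s,b^1)$ are capped, and $(a,b^1)$
and $(s,c^1)$ are floored. By (M), each of the four signed terms is at most its reference value in
state 1. Hence $w_j(d)\le w_j^1$. For $\sigma=0$ the caps and floors are reversed, so each signed
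term is at least its reference value in state 0. Hence $w_j(d)\ge w_j^0$.

In the same way, each signed term of
\[
\td(b^0,c^0)+\td(s,a)-\td(a,b^0)-\td(s,c^0)
\]
is at least its reference value in state 0. In that state the sum equals $2(h_{ab}-h_{bc})\ge0$. If
$T$ has a $bc$-link $e$ in this block, the sum equals $-2d(e)$. So $d(e)=0$.

(iii) For a terminal $u$, put $y(u)=d(o,u)-d_S(o,u)$. If $u,u'$ lie in different branches at $o$,
then $\td(u,u')=y(u)+y(u')$. Suppose that all four literals of some clause are false under $d$.

Let the $i$-th literal be ``block $j$ is not in state $\sigma$'', with high terminal $u$ and low
terminal $u'$, and let $t$ be the amplitude of block $j$. Since $w_j(d)=w_j^\sigma$, all four
termwise inequalities used in (ii) for this $\sigma$ are equalities. In particular,
\[
\td(s,u)=t,\qquad \td(s,u')=0.
\]
If $i\in\{1,2\}$, the pair $(u,p_i)$ is capped, and its reference offsets are $t$ and $\gamma$. By
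(C1), $\td(u,p_i)\le t$. The terminals $s,u,p_i$ lie in three different branches at $o$, so
\[
y(p_i)-y(s)=\td(u,p_i)-\td(s,u)\le0.
\]
If $i\in\{3,4\}$, the pair $(u',p_i)$ is floored, and its reference offsets are $0$ and
$t-\gamma\ge0$. So
\[
y(p_i)-y(s)=\td(u',p_i)-\td(s,u')\ge0.
\]
The pairs $(p_1,p_2)$ and $(p_3,p_4)$ have the same nearest common ancestor. Therefore
\[
\td(p_1,p_2)-\td(p_3,p_4)=y(p_1)+y(p_2)-y(p_3)-y(p_4)\le0.
\]
But $\td(p_1,p_2)\ge\gamma$, and $\td(p_3,p_4)\le0$ by \eqref{eq:clause} because that pair is
capped. This is a contradiction.
\end{proof}

\subsection{One Metric}

By a \emph{formula} we mean a nonempty conjunction of clauses, each with one, two or three Boolean
literals. We repeat literals to fill the four positions of a clause block.

\begin{proposition}\label{prop:bij}
Let $k=1$ and $r\ge r^*$. From a formula $\varphi$ with $n$ variables and $n'$ clauses, one can
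compute in polynomial time an input on $1+5n+4n'$ terminals whose feasible topologies correspond
bijectively to the satisfying assignments of $\varphi$. The variable $x_j$ is true exactly when the
topology has the $ab$-link of block $j$.
\end{proposition}

\begin{proof}
Take $\gamma=1/8$. Use one variable block for each variable, of type Binary or General according to
the class, and one clause block for each clause. Translate $x_j$ as ``block $j$ is not in state 0'',
and $\neg x_j$ as ``block $j$ is not in state 1''. The amplitude of a variable block is $r^*$, and
its offsets change by at most $2r^*$. So (C1)--(C3) hold.

If $\xi$ satisfies $\varphi$, then $\|d^\xi-\hd\|\le r$. The topology $T_\xi$ of $d^\xi$ belongs to
the class, and all its lengths are at least $1$. So $T_\xi$ is feasible. Different assignments give
different topologies.

Conversely, let $T$ be feasible with metric $d$, and apply Proposition \ref{prop:enc}. All lengths
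are at least $1$, so there is no $bc$-link. In the binary class, each block therefore has an
$ac$-link and $w_j(d)=-1$, or an $ab$-link and $w_j(d)=1$. In the general class, $0\le w_j(d)\le1$,
so each block has no further link and $w_j(d)=0$, or an $ab$-link and $w_j(d)=1$. Thus every block
is in exactly one state, and $T=T_\xi$ for the corresponding $\xi$. By (iii), $\xi$ satisfies
$\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The decision problem is in NP, since one can guess the topology and solve a linear program.
Proposition \ref{prop:bij} shows that it is NP-hard.

For the second statement we use the theorem of Valiant and Vazirani \cite{VV}, together with the
standard parsimonious reduction to clauses of size three. It says that if a polynomial-time
algorithm finds the satisfying assignment of every formula that has exactly one, then
$\mathrm{NP}=\mathrm{RP}$.

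Let $\varphi$ have exactly one satisfying assignment, and let $x$ be one of its variables. Let $N_0$
be the number of terminals in the input built from $\varphi$, and put $K=N_0+4$. Add variables
$z_1,\dots,z_K$ and the $K+1$ implications
\[
x\to z_1,\quad z_1\to z_2,\quad\dots,\quad z_K\to x.
\]
The new formula also has exactly one satisfying assignment. Its input has $N=N_0+5K+4(K+1)=10K$
terminals and exactly one feasible topology $T$. The $ab$-links of the $K$ new blocks all belong to
$T$ if $x$ is true, and none does if $x$ is false. Given a topology that differs from $T$ in fewer
than $N/20=K/2$ links, a majority vote over these blocks gives the value of $x$. Doing this for each
variable finds the satisfying assignment of $\varphi$.
\end{proof}

\subsection{Several Metrics}

The Switch type needs only $r\ge1/4$ to meet (C3). Its amplitude is $1/2$, however, so near $r=1/4$
condition (C2) allows just one such block. With two metrics, the remaining variables can be encoded
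without changing the topology. A variable records \emph{which metric} gives a link length at least
$1$, and an arbitrarily small amplitude is enough for this.

\begin{proposition}\label{prop:switch}
Let $k\ge2$ and $r>1/4$, in either class. From a formula $\varphi$ in variables $x_0,\dots,x_n$, one
can compute in polynomial time an input and two distinct topologies $T_0,T_1$ with the following
properties. No other topology is feasible, and $T_\sigma$ is feasible if and only if $\varphi$ has a
satisfying assignment with $x_0=\sigma$.
\end{proposition}

\begin{proof}
Let $\gamma=\min(1/8,\,2r-1/2)$. The skeleton has a variable block $0$, and a variable block
$[\ell]$ for each of the $2n$ literals $\ell$ of $x_1,\dots,x_n$. It has a clause block for each
clause listed below. We apply the construction $k$ times on this skeleton. In each application, the
clause blocks that belong to the other metrics are idle.
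\begin{itemize}
\item \emph{Metric 1.} Block $0$ is a Switch, and the blocks $[\ell]$ are Soft. The clauses are
those of $\varphi$. We translate $x_0$ as ``block $0$ is not in state 0'', $\neg x_0$ as ``block $0$
is not in state 1'', and every other literal $\ell$ as ``$[\ell]$ is not in state 1''.
\item \emph{Metric 2.} The blocks $[\ell]$ are Soft. For each $i\ge1$ there is a clause ``$[x_i]$ is
not in state 1, or $[\neg x_i]$ is not in state 1''. In the general class, block $0$ is Null. In the
binary class, it is a Switch with the names $b$ and $c$ exchanged.
\item \emph{Metrics $3,\dots,k$.} All variable blocks are Null, and there are no clauses.
\end{itemize}
Each metric has at most one Switch, and $1/2+\gamma\le2r$. So (C1)--(C3) hold in each.

Both $T_0$ and $T_1$ contain the links of $S$ and the $ab$-link of every block $[\ell]$. In block
$0$, $T_1$ has the $ab$-link. There $T_0$ has no further link in the general class, and has the
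$ac$-link in the binary class.

Suppose that an assignment with $x_0=\sigma$ satisfies $\varphi$. In metric 1, put block $0$ in
state $\sigma$, and put $[\ell]$ in state 1 exactly when $\ell$ is false. In metric 2, put block $0$
in state $1-\sigma$, and put $[\ell]$ in state 1 exactly when $\ell$ is true. All clauses are
satisfied, so each reference metric is within $r$ of its estimate. Each is an additive metric on
$T_\sigma$, once its absent links are given length zero. The $ab$-link of $[\ell]$ has length $1$ in
metric 1 or in metric 2, and so does the further link of block $0$ if there is one. Hence $T_\sigma$
is feasible.

Conversely, let $T$ be feasible with metrics $d_1,\dots,d_k$, and apply Proposition \ref{prop:enc}
to each of them. By (i), $T$ contains the links of $S$. By (ii), a further link in a block has length
zero in every metric in which the block is Null, and a $bc$-link has length zero in all metrics. So
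$T$ has no $bc$-link.

Consider block $0$. If it has the $ab$-link, then by (ii) this link has length zero in $d_2$, in
both classes. It therefore has length $1$ in $d_1$, and block $0$ is in state $\sigma=1$ under
$d_1$. Otherwise $w_0(d_1)\le0$, so by (ii) block $0$ is in state $\sigma=0$ under $d_1$. In this
case, in the binary class the block must have the $ac$-link. In the general class it cannot, since
that link would have length zero in all metrics.

Every block $[\ell]$ has signed length at least $1-3\gamma>0$ under $d_1$, so it has the $ab$-link.
Thus $T=T_\sigma$. This link has length at least $1$ in $d_1$ or in $d_2$, so $[\ell]$ is in state 1
under at least one of them. Call $\ell$ \emph{chosen} if $[\ell]$ is not in state 1 under $d_1$. The
block of a chosen literal is in state 1 under $d_2$. By (iii) for metric 2, $x_i$ and $\neg x_i$ are
never both chosen. So some assignment with $x_0=\sigma$ makes all chosen literals true. By (iii) for
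metric 1, it satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
We use the self-reduction argument of Even, Selman and Yacobi \cite{ESY}. Given a formula, choose a
variable as $x_0$ and run the decoder, for at most its time bound, on the input of Proposition
\ref{prop:switch}. Add the clause $x_0$ if it returns $T_1$, and the clause $\neg x_0$ otherwise.

This step preserves satisfiability. If both values of $x_0$ extend to satisfying assignments, either
clause is safe. If exactly one does, there is exactly one feasible topology, and the decoder returns
it. Repeat the step for every variable and test the resulting assignment. This decides
satisfiability in polynomial time.
\end{proof}

\section{Limits of Linear Information Fusion}\label{sec:linear}

We now compare Algorithm 1 with fusion by linear combinations. A \emph{linear scheme of width $m$}
consists of a real $m\times k$ matrix $A$, fixed before the data are seen, and an arbitrary
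algorithm that receives only the $m$ matrices $\sum_\mu A_{\nu\mu}\hd_\mu$, $\nu=1,\dots,m$. A fixed
convex combination followed by RNJ has width one.

\begin{theorem}\label{thm:linear}
A linear scheme of width $m$ has $l_\infty$-radius at most $m/(4k)$ on general trees, and at most
$m/(2k)$ on binary trees. The first bound is attained whenever $m$ divides $k$.
\end{theorem}

\begin{proof}
Suppose that the scheme tolerates level $r$. Let $\theta=4r$ for general trees and $\theta=2r$ for
binary trees. We regard lengths and distances as vectors in $\mathbb R^k$, and write $\mathbf 1$ for
the all-ones vector. We claim that for each $\mu$, the polyhedron
\[
Q_\mu=\{w-z:\ w\ge0,\ w_\mu\ge1,\ \|z\|_\infty\le\theta\}
\]
is disjoint from $\ker A$.

Suppose instead that $A(w-z)=0$. Take four terminals $s,a,b,c$. Let $T$ have an internal link of
length $w$ separating $\{a,b\}$ from $\{c,s\}$, and terminal links of length $(1+r)\mathbf 1$. In
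the general class, let $T'$ be the star with links of length $(1+r)\mathbf 1+w/4$. In the binary
class, let $T'$ be $T$ with $b$ and $c$ exchanged. The two metrics satisfy
$d(i,j)-d'(i,j)=\lambda_{ij}w$, where $\lambda_{ij}=\pm\frac12$ in the first case and
$\lambda_{ij}\in\{0,\pm1\}$ in the second. The estimates
\[
\hd(i,j)=d(i,j)-\lambda_{ij}z/2,\qquad \hd'(i,j)=d'(i,j)+\lambda_{ij}z/2
\]
have errors at most $r$, and they differ by $\lambda_{ij}(w-z)\in\ker A$. The algorithm receives the
same input for $T$ and $T'$, a contradiction. This proves the claim.

Disjoint polyhedra can be strictly separated. So there is a vector $\alpha$ in the row space of $A$
with $\alpha\cdot v>0$ for all $v\in Q_\mu$. Since $Q_\mu$ is closed under increasing any
coordinate, $\alpha\ge0$. Scale $\alpha$ so that its entries sum to $1$. Taking $w$ to be the
$\mu$-th unit vector and $z=\theta\mathbf 1$ gives $\alpha_\mu>\theta$.

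These $k$ vectors are the rows of a stochastic matrix $B$ of rank at most $m$ whose diagonal entries
exceed $\theta$. At most $m$ eigenvalues of $B$ are nonzero, and all have modulus at most $1$.
Therefore $k\theta<\operatorname{tr}B\le m$, which gives both bounds.

If $m$ divides $k$, split the metrics into $m$ equal groups and average each group. The averages
have errors at most $r$, and every link has length at least $m/k$ in one of them. After rescaling,
Algorithm 1 succeeds for $r<m/(4k)$.
\end{proof}

It is suggested in \cite{NT} that the coefficients be chosen empirically. The next example shows
that, for the RNJ algorithm, even the best choice leaves a radius of order $1/k$.

\begin{proposition}
For $k\ge2$ and $r>1/(2k)$, there is an input with a feasible binary topology $T$ such that the RNJ
algorithm fails to return $T$ on every convex combination of $\hd_1,\dots,\hd_k$.
\end{proposition}

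\begin{proof}
Let $T$ contain $k$ disjoint subtrees on destinations $a_\mu,b_\mu,c_\mu$, in which $a_\mu$ and
$b_\mu$ are siblings. The link above their parent has length $1$ in metric $\mu$ and length $0$ in
the others. All other lengths are $1+r$. In every metric and every one of these subtrees, add $r$ to
the distances of $(a_\mu,b_\mu)$ and $(s,c_\mu)$, and subtract $r$ from those of $(a_\mu,c_\mu)$ and
$(s,b_\mu)$. For the convex combination with coefficients $\alpha$,
\[
\hat\rho(a_\mu,b_\mu)-\hat\rho(a_\mu,c_\mu)=\alpha_\mu-2r.
\]
Some $\alpha_\mu$ is at most $1/k$, and for that $\mu$ the difference is negative. To return $T$,
the RNJ algorithm would have to select $a_\mu,b_\mu$ while $c_\mu$ is still unjoined. But it always
selects a pair with the largest $\hat\rho$, and it never changes the score of two unjoined
destinations.
\end{proof}

\section{Conclusion}\label{sec:conc}

In this paper we located the noise levels at which a routing tree that is uniquely determined by its
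estimated distances stops being efficiently recoverable. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the
threshold for one metric is $2/3$ on binary trees and $1/3$ on general trees. Assuming
$\mathrm{P}\ne\mathrm{NP}$, it is $1/4$ for two or more metrics with nonnegative lengths. Fusing the
outcomes of tests works at every level below $1/4$, while a single fixed linear combination of $k$
metrics loses a factor of order $k$. The results concern worst-case errors with known $\Delta$ and
$r$; they do not show that errors caused by random sampling produce hard instances. The only level
that Theorem \ref{thm:main} leaves open is $r=1/4$ for $k\ge2$.

\end{document}
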